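# Regression in unknown random design and Gaussian randomization in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study possibly misspecified regression with an unknown design law and a known score that is analytic in a strip, as in least squares or logistic regression. We assume covariates of squared norm at most $K$, a bounded target, a well-conditioned Hessian and sub-Gaussian residuals with bounded score covariance. For $t\ge \ln n$ and $n\ge CKt^7$, we construct a randomized estimator of the whole coefficient vector that is Gaussian up to a total variation error $e^{-t}$. Its Gaussian law is centred at the target, and its covariance is observed and close to the usual sandwich covariance. When $K$ is proportional to the dimension, this covers dimensions up to $n/(\ln n)^8$.

As an application, $\mathbb L^p$ risk bounds for the Gaussian sequence model over Besov balls with $s>d/\pi$ transfer to random design regression. The design density is unknown and bounded above and below, and the noise has an unknown sub-Gaussian law.

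**Key Words:** Random design, misspecified regression, comparison of experiments, wavelets, Besov spaces.

**AMS subject classification:** Primary: 62B15; Secondary: 62G08, 62J12.

## 1 Motivation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair satisfying

$$Y=f(X)+z,\qquad \mathbb E(z\mid X)=0, \tag{1.1}$$

where $X\in[0,1]^d$ has density $g$. Wavelet estimators of $f$ are usually designed in a simpler model, in which each wavelet coefficient is observed with independent standard Gaussian noise:

$$y_{j,k}=\beta_{j,k}+\sigma G_{j,k}. \tag{1.2}$$

Carrying an estimator from (1.2) to (1.1) takes separate work. Chesneau (2006, 2007) does this for block thresholding under the $\mathbb L^p$ risk, through a concentration inequality for blocks of weighted averages. The 2006 theorem needs a known $g$, Gaussian noise and $s>1/2+1/\pi$, and it loses a logarithm when $\pi<p<\pi(2s+1)$. Asymptotic equivalence transfers all procedures at once (Brown et al., 2002; Reiß, 2008), but these results concern a given design density, Gaussian noise, bounded losses and $s>d/2$.

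We ask whether the data can be turned into Gaussian coefficients when neither $g$ nor the noise law is known. Let $U\in\mathbb R^D$ be the vector of wavelets evaluated at $X$. The natural coefficients are then

$$\theta^*=\mathbb E(UU^\top)^{-1}\,\mathbb E(UY).$$

This parameter depends nonlinearly on an unknown matrix that may have many more than $n$ entries. The linear model is also misspecified, since $f$ need not lie in the span of the chosen wavelets.

The same difficulty arises for general covariates and general M-estimators. Their bias in a fixed direction can be of order $D/n$, so the classical normal approximation stops near $D=n^{1/2}$ (see He and Shao, 2000). Bias correction extends it to about $n^{2/3}$ for scalar functionals (Chang et al., 2023; Lin et al., 2024). Higher-order expansions reach nearly linear dimension for a scalar functional of an inverse Gram matrix (Mukherjee et al., 2017; Chang and Kuchibhotla, 2026). See also Koltchinskii and Zhilova (2021) for Gaussian shift models, and Sur and Candès (2019) for well-specified logistic regression with Gaussian covariates.

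Our result concerns the entire vector, in total variation. Under Assumptions 1–4 below, with $|U|^2\le n/(\ln n)^8$, we construct a randomized pair $(\hat\theta,\hat\Sigma)$ such that, for every $A>0$,

$$\sup_{\mathcal B\ \mathrm{Borel}}\Big|\mathbb P\big(\hat\Sigma^{-1/2}(\hat\theta-\theta^*)\in\mathcal B\big)-\mathbb P(G\in\mathcal B)\Big|=O(n^{-A}),\qquad G\sim\mathcal N(0,I_D).$$

The matrix $n\hat\Sigma$ is within any prescribed distance of the sandwich covariance, with overwhelming probability. No sparsity is assumed. I know of no earlier result of this kind in this range of dimensions, even for misspecified least squares.

Section 2 gives the assumptions and the basic randomization. Section 3 contains the main theorem, its consequence for Besov balls, and the proofs.

## 2 Methodology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. The number $x$ clipped to $[-B,B]$ is $[x]_B$, and $x_-=\max(-x,0)$. The $\mathcal N(0,u)$ density is $\gamma_u$. We set $\|R\|_{\psi_2}=\inf\{\vartheta>0:\mathbb E e^{R^2/\vartheta^2}\le2\}$. The letter $G$ always denotes a standard Gaussian variable or vector.

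### 2.1 Scores and assumptions

We observe $n$ independent copies of $(U,Y)$, with $U\in\mathbb R^D$. Let $h(y,x)$ be a known measurable score, and let $h'$ be its derivative in $x$. Put

$$F(\theta)=\mathbb E\big(U\,h(Y,U^\top\theta)\big),\qquad H(\theta)=-\mathbb E\big(h'(Y,U^\top\theta)\,UU^\top\big).$$

The target $\theta^*$ solves $F(\theta^*)=0$. Its sandwich covariance is

$$\Sigma=H(\theta^*)^{-1}\,\Gamma\,H(\theta^*)^{-1},\qquad \Gamma=\mathbb E\big(h(Y,U^\top\theta^*)^2\,UU^\top\big).$$

Fix $K\ge1$, $C_0\ge2$ and $R_0>0$, and let $\mathcal O=\{\theta:|\theta-\theta^*|\le R_0+1\}$.

**Assumption 1.** $|U|^2\le K$ almost surely, and $\mathbb E(UU^\top)\preceq C_0I$.

**Assumption 2.** Each $h(y,\cdot)$ is real on $\mathbb R$ and holomorphic on $\{|\mathrm{Im}\,x|<1\}$, where $|h'|\le C_0$.

**Assumption 3.** $|\theta^*|\le R_0$, and $H(\theta)\succeq C_0^{-1}I$ for $\theta\in\mathcal O$.

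**Assumption 4.** $\Gamma\preceq C_0I$, and $\|h(Y,U^\top\theta)\|_{\psi_2}\le C_0$ for $\theta\in\mathcal O$. If $h$ is affine in $x$, the last bound is required only at $\theta^*$.

For *least squares*, $h(y,x)=y-x$ and $H=\mathbb E(UU^\top)$. The residual may depend on $U$ and need not be conditionally centred.

For *logistic regression*, $h(y,x)=y-(1+e^{-x})^{-1}$ with $y\in[0,1]$. Suppose that $|U|^2\le K$, that $|\theta^*|\le R_0$, and that $\mathbb E(v^\top U)^2\ge c$ and $\mathbb E(v^\top U)^4\le C$ for unit vectors $v$. Then all four assumptions hold with $C_0$ depending only on $c,C,R_0$. Only the curvature needs checking. By the Cauchy–Schwarz and Markov inequalities,

$$v^\top H(\theta)v\ge(c-C'/B)\min_{|x|\le B}|h'(y,x)|,\qquad\theta\in\mathcal O,$$

and it suffices to take $B$ large.

### 2.2 Wavelet bases and Besov balls

We use a tensor product wavelet basis of $[0,1]^d$ (Cohen et al., 1993), regular enough to characterize smoothness $s<N$. The approximation space $V_J$ has orthonormal basis $(\phi_{J,k})_k$ and orthogonal projection $P_J$. The coarsest scaling coefficients are counted as the first level. For $1\le\pi,r\le\infty$,

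$$f\in B^s_{\pi,r}(R)\iff\Big\|\Big(2^{j(s+d/2-d/\pi)}\|(\beta_{j,k})_k\|_{\ell_\pi}\Big)_j\Big\|_{\ell_r}\le R.$$

We use the standard facts that $\sum_k\phi_{J,k}^2\le C2^{Jd}$ and that, for $1\le p\le\infty$,

$$\Big\|\sum_ku_k\phi_{j,k}\Big\|_p\le C2^{jd(\frac12-\frac1p)}\|u\|_{\ell_p},\qquad 2^{jd(\frac12-\frac1p)}\|(\langle f,\phi_{j,k}\rangle)_k\|_{\ell_p}\le C\|f\|_p. \tag{2.1}$$

The same bounds hold for the wavelets. If $f\in B^s_{\pi,r}(R)$ and $s>d/\pi$, they give

$$\|f-P_Jf\|_p\le CR\,2^{-Js_p},\qquad s_p=s-d(1/\pi-1/p)_+. \tag{2.2}$$

### 2.3 The randomized mean

The estimator is built from repeated uses of one operation.

**Definition 2.1** (Randomized mean). *Let $Z_1,\dots,Z_m\in\mathbb R^D$, $\Xi\succ0$ and $\varepsilon\in(0,1]$. Put*

$$b=\varepsilon/8,\qquad \ell=(1-b)^{-1},\qquad\lambda=(1-b)m,\qquad v=(1+\varepsilon)\lambda^2/m.$$

*Draw independently $\nu\sim\mathrm{Poisson}(\lambda)$, a vector $G$, and variables $\zeta_1,\zeta_2,\dots$ with density*

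$$p_b(u)=\ell^2u^{-2}\gamma_u(\ell-bu),\qquad u>0.$$

*If $\nu\le m$, form*

$$S=\sum_{i\le\nu}(\ell-b\zeta_i)Z_i,\qquad\Lambda=\sum_{i\le\nu}\zeta_iZ_iZ_i^\top.$$

*The randomized mean is $\lambda^{-1}\big(S+(v\Xi-\Lambda)^{1/2}G\big)$ if $\nu\le m$ and $\Lambda\preceq v\Xi$. Otherwise it is $0$.*

This operation gives a Gaussian observation of an expectation. The main work is to pass from expectations to the root of $F$. We shall turn a Gaussian observation of an unknown point $\theta$ into one of $\theta+A^{-1}F(\theta)$, for a suitable matrix $A$, while keeping the covariance known. Gradient descent on the *population* equation can then be run without ever seeing its iterates. A final Newton step of the same kind gives the sandwich covariance.

## 3 Gaussian estimators and minimax results over Besov balls

**Theorem 3.1** (Gaussian estimation with unknown design). *Let $\varepsilon\in(0,1]$. There is a constant $C_1$, depending only on $\varepsilon,C_0,R_0$, with the following property. Suppose that $n\ge3$ and*

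$$t\ge\ln n,\qquad n\ge C_1Kt^7. \tag{3.1}$$

*Then there is a randomized statistic $(\hat\theta,\hat\Sigma)$, with $\hat\Sigma\succ0$, built only from the sample and $h,K,t,\varepsilon,C_0,R_0$, such that under every law satisfying Assumptions 1–4:*

1. *the law of $(\hat\theta,\hat\Sigma)$ is within $e^{-t}$ in total variation of the law of $(\theta^*+\hat\Sigma^{1/2}G,\hat\Sigma)$, where $G$ is independent of $\hat\Sigma$;*
2. *$\mathbb P(\|n\hat\Sigma-\Sigma\|>\varepsilon)\le e^{-t}$.*

For model (1.1), we assume that there are known constants $c_*,C_*$ with

$$0<c_*\le g\le C_*,\qquad\|f\|_\infty\le C_*,\qquad\mathbb E(z^2\mid X)\le1,\qquad\|z\|_{\psi_2}\le C_*. \tag{3.2}$$

**Theorem 3.2** (Transfer over Besov balls). *Let $\varepsilon\in(0,1]$ and $\sigma_n^2=(1+\varepsilon)/(c_*n)$. There is a randomized sequence $y$, built only from the sample, the basis and $\varepsilon,c_*,C_*$, with the following properties. Fix $1\le\pi,r\le\infty$, $d/\pi<s<N$, $R>0$ and $1\le p<\infty$. For large $n$, uniformly over $f\in B^s_{\pi,r}(R)$ and laws satisfying (3.2):*

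1. *There is a nonrandom function $\tilde f\in B^s_{\pi,r}((1+\varepsilon)R)$, depending on $f,g,n$, with*
$$\|\tilde f-f\|_p\le C\big((\ln n)^9/n\big)^{s_p/d}.$$
*For every $A>0$, the law of $y$ is within $O(n^{-A})$ in total variation of model (1.2) with signal $\tilde f$ and noise level $\sigma_n$.*

2. *Let $T$ be any estimator in (1.2) at noise level $\sigma_n$. Let $\mathcal R_n(T)^p$ be its maximal expected loss $\|\cdot\|_p^p$ over $B^s_{\pi,r}((1+\varepsilon)R)$. Then $\hat f=[T(y)]_{C_*}$ satisfies*
$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le\mathcal R_n(T)+C\big((\ln n)^9/n\big)^{s_p/d}. \tag{3.3}$$

We add four comments.

1. Theorem 3.1 makes $\hat\Sigma^{-1/2}(\hat\theta-\theta^*)$ a pivot up to $e^{-t}$. Gaussian confidence ellipsoids and simultaneous intervals therefore have their nominal levels up to $e^{-t}$, with no model assumed to be correct.

2. Condition (3.1) is optimal apart from the power of $t$. Take $K=D\ge64$ and $n\ge45$, with $U$ uniform on $\{\sqrt D e_1,\dots,\sqrt D e_D\}$ and $Y=U^\top\theta^*+G$. The two conclusions give a test of $\theta^*=0$ against $\theta^*=e_1$ whose errors sum to at most $4e^{-t}+2e^{-n/16}$. The first coordinate is never sampled with probability at least $e^{-2n/D}$. Hence $t\le2n/K+\ln8$.

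3. The last term of (3.3) is polynomially smaller than the Gaussian minimax rate. Indeed, the exponent of that rate is at most $s/(2s+d)$, and at most $s_p/(2s-2d/\pi+d)$ when $\pi<p$ (Donoho et al., 1995). Since $y$ does not depend on $s,\pi,r,R,p$, adaptive rates transfer without any additional logarithm. This applies to block thresholding and to the estimators of Juditsky (1997). Compared with Chesneau (2006), we need no knowledge of $g$, no Gaussian noise and no extra half derivative. Unlike that paper, we need $g$ to be bounded above.

4. The estimator is randomized and its constants have not been optimized. Nonanalytic scores, such as those of quantile or Huber regression, are not covered.

### 3.1 Proofs

**Preliminary remarks.** In the proof of Theorem 3.1, the constants $c,C$ depend only on $\varepsilon,C_0,R_0$, and $C_1$ is chosen last. Taking traces in Assumption 3 gives $D\le C_0^2K\le n$.

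Each elementary error below is at most $Cn^Ce^{-At}$. The number $A$ can be made as large as needed by enlarging $C_1$ or the constant in the relevant clipping level, batch size or number of iterations. We call such errors *negligible* and make each at most $e^{-3t}$. There are $O(t^2)$ of them, so their sum is at most $e^{-t}/2$. If an inverse or a square root below does not exist, the procedure returns $(0,I)$.

We use two standard bounds. The total variation distance between $\mathcal N(\mu,V)$ and $\mathcal N(\mu',V)$ is at most $|V^{-1/2}(\mu-\mu')|$. The distance between $\mathcal N(0,I)$ and $\mathcal N(0,V)$ is at most $C\sqrt D\,\|V-I\|$.

**Lemma 3.1** (Matrix Bernstein inequality; Tropp, 2012). *Let $S_1,\dots,S_m$ be i.i.d. symmetric $D\times D$ matrices with $\|S_1\|\le L$ and $\|\mathbb ES_1^2\|\le V$. With probability at least $1-2De^{-x}$,*

$$\Big\|m^{-1}\sum_iS_i-\mathbb ES_1\Big\|\le C\big(\sqrt{Vx/m}+Lx/m\big).$$

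**Lemma 3.2.** *Let $Z_1,\dots,Z_m$ be i.i.d. with mean $\mu$. Suppose that $\mathbb E(Z_1Z_1^\top)\preceq\Xi$ and $Z_1^\top\Xi^{-1}Z_1\le K$, with $K\ge1$. The law of their randomized mean is within*

$$(D+3m)\exp\big(-\varepsilon^3m/(1024K)\big)$$

*in total variation of $\mathcal N(\mu,(1+\varepsilon)\Xi/m)$.*

The proof uses the idea behind the Poisson estimator of an exponential (see Beskos et al., 2006). Related simulation problems are treated by Nacu and Peres (2005) and Lou et al. (2024).

**Proof of Lemma 3.2.** A linear change of variables reduces to $\Xi=I$. Put $T=\varepsilon m/(8K)$ and $\delta=e^{-b^2T/2}$. The claimed bound is $(D+3m)\delta$, so we may assume $bT\ge1$.

• *A scalar identity.* For real $w$, the inverse Gaussian integrals give

$$\int_0^\infty\frac{\ell}{x}\gamma_x(\ell-wx)\,dx=e^{-2\ell w_-},\qquad\int_0^\infty\frac{\ell^2}{x^2}\gamma_x(\ell-wx)\,dx=e^{-2\ell w_-}(\ell^{-1}+|w|).$$

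Taking $w=b$ shows that $p_b$ is a density with mean $\ell$. Expanding the square gives $p_b(u)\le u^{-5/2}e^{-b^2u/2}$, and hence $\mathbb P(\zeta\ge T)\le\delta$.

For $y\in\mathbb R$, put $w=b+(y-\ell)/T$. The substitution $x=uT/(T-u)$ satisfies $du/u^2=dx/x^2$ and

$$\gamma_u(\ell-bu)\,\gamma_{T-u}(y-\ell+bu)=\gamma_T(y)\,(1+x/T)\,\gamma_x(\ell-wx).$$

Since $\ell^{-1}+w+\ell/T=1+y/T$, we obtain

$$\begin{aligned}\int_0^Tp_b(u)\gamma_{T-u}(y-\ell+bu)\,du&=\gamma_T(y)\,e^{-2\ell w_-}(\ell^{-1}+|w|+\ell/T)\\&\le\gamma_T(y)\,(1+y/T+2w_-).\end{aligned} \tag{3.4}$$

The inequality $x_+\le e^{bx}/(eb)$ gives $\int2w_-\gamma_T\le2e^{b\ell-1}\delta/(bT)\le\delta$.

• *One jump.* Fix a Borel set $\mathcal B$ and put $\Psi(x,V)=\mathbb P(x+V^{1/2}G\in\mathcal B)$. Let $V\succeq TKI$ and $|z|^2\le K$. Integrate (3.4) against $y\mapsto\Psi(x+yz,V-Tzz^\top)$, which takes values in $[0,1]$. This gives

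$$\mathbb E\big(1_{\{\zeta<T\}}\Psi(x+(\ell-b\zeta)z,\,V-\zeta zz^\top)\big)\le\Psi(x,V)+z^\top\nabla_x\Psi(x,V)+\delta. \tag{3.5}$$

• *All jumps.* Extend $(Z_i)$ to an infinite i.i.d. sequence. Let the pairs $(Z_i,\zeta_i)$ arrive at the times of a unit-rate Poisson process on $[0,\lambda]$, and let $S_u,\Lambda_u$ be the partial sums. Consider the process

$$\Psi\big(S_u+(\lambda-u)\mu,\ vI-\Lambda_u\big).$$

Send it permanently to $0$ at the first jump with $\zeta_i\ge T$, and stop it as soon as $\Lambda_u\not\preceq(v-TK)I$. Between jumps its derivative is $-\mu^\top\nabla_x\Psi$. This cancels the mean of the gradient term in (3.5), so its drift is at most $\delta$. Dynkin's formula now shows that the randomized mean $\bar Z$ satisfies

$$\mathbb P(\lambda\bar Z\in\mathcal B)\le\Psi(\lambda\mu,vI)+2\lambda\delta+\mathbb P(\|\Lambda\|>v-TK)+\mathbb P(\nu>m).$$

Here one term $\lambda\delta$ comes from the drift and the other from the jumps with $\zeta_i\ge T$.

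• *The exceptional events.* The Poisson tail bound gives $\mathbb P(\nu>m)\le e^{-b^2m/2}\le\delta$. For $a=b^2/4$, the bound on $p_b$ gives $\mathbb E(\zeta^2e^{a\zeta})\le4/b$, and so $\mathbb Ee^{a\zeta}-1\le a(\ell+b/2)$. By convexity,

$$\mathbb E\exp(a\zeta ZZ^\top/K)\preceq\big(1+a(\ell+b/2)/K\big)I.$$

Apply the Golden–Thompson inequality term by term, as in Ahlswede and Winter (2002), and average over $\nu$. We get

$$\mathbb E\,\mathrm{tr}\,e^{a\Lambda/K}\le De^{am(1+b/2)/K}.$$

Since $v-TK\ge(1+3\varepsilon/8)m$, Markov's inequality gives $\mathbb P(\|\Lambda\|>v-TK)\le De^{-a\varepsilon m/(4K)}=D\delta$. Taking the supremum over $\mathcal B$ proves the lemma. □

**Three operations.** The remaining proofs use the following operations.

*Padding.* A known Gaussian covariance can be increased by adding independent Gaussian noise.

*Splitting.* Let $x\sim\mathcal N(\theta,\sigma^2I)$, and let the positive weights $w_j$ sum to one. Draw independent $\xi_j\sim\mathcal N(0,\sigma^2I/w_j)$. The vectors $x+\xi_j-\sum_iw_i\xi_i$ are then independent, with laws $\mathcal N(\theta,\sigma^2I/w_j)$. This device is classical (see Nemirovski, 2000).

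*Query.* Let $R$ be a real function of a fresh observation and of the past. Take $m\ge CKt$ fresh observations, and apply Lemma 3.2 to $Z_i=U_i[R_i]_B$, with $\Xi=C_0B^2I$ and $\varepsilon=1$. Given the past, the output has law

$$\mathcal N\big(\mathbb E(UR\mid\text{past}),\ 2C_0B^2m^{-1}I\big), \tag{3.6}$$

up to a negligible error and a clipping error. By Assumption 1, the clipping error is at most

$$\sqrt m\,B^{-1}\,\mathbb E\big((|R|-B)_+^2\mid\text{past}\big)^{1/2}.$$

In a sequence of queries, we replace the outputs in order by their ideal laws (3.6). The total error is at most the sum of the individual errors, each averaged over the *ideal* past. By Jensen's inequality, the clipping error is negligible in each of two cases, where the norms also integrate over the ideal past:

- $\|R\|_{\psi_2}\le\vartheta$ and $B=C\vartheta\sqrt t$. The variance in (3.6) is then $C\vartheta^2t/m$.
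- $\||R|^{1/2}\|_{\psi_2}^2\le\vartheta$ and $B=C\vartheta t$. The variance is then $C\vartheta^2t^2/m$.

**Proof of Theorem 3.1.** The central step is the next proposition, whose proof closes the paper. Its constants may also depend on $\kappa$.

**Proposition 3.1.** *Let $\kappa\in(0,1]$ and $\theta\in\mathbb R^D$. Let $x_1,x_2,a$ be independent Gaussian vectors with mean $\theta$ and known covariances $\sigma^2I$, $\bar\sigma^2I$, $\bar\sigma^2I$, where $1/n\le\sigma^2\le\bar\sigma^2\le2\sigma^2/\kappa$. Let $A$ be an observed symmetric matrix, with $(a,A)$ independent of $(x_1,x_2)$. Suppose that, for a known $\rho\in[1/n,C_0^2]$,*

$$\|A-H(a)\|\le\rho$$

*outside a negligible event. If $h$ is not affine, suppose also that $\sigma^2Kt^3\le c\rho^2$, with $c$ small enough.*

*From these variables and $CKt^3/\rho^2$ fresh observations, one can compute a vector $w$ whose law given $(a,A)$ is, up to negligible errors,*

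$$\mathcal N\big(A(\theta-a)+F(\theta)-F(a),\ (1+\kappa)\rho^2\sigma^2I\big).$$

Fix a small $\eta>0$, depending only on $\varepsilon$ and $C_0$.

• **A Gaussian observation with variance $Ct^2/n$.** Put $\alpha=C_0^2$ and $\rho_0=1-C_0^{-3}$. On $\mathcal O$ we have $\|\alpha I-H(\theta)\|\le\alpha\rho_0$. The deterministic, unobserved sequence

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+\alpha^{-1}F(\theta_k)$$

therefore satisfies $|\theta_k-\theta^*|\le R_0\rho_0^k$. Choose $\kappa\in(0,1]$ with $\rho_1=(1+\kappa)^2\rho_0^2<1$.

For $k\le L_1=\lceil Ct\rceil$, we construct $x^{(k)}$ with law $\mathcal N(\theta_k,\sigma_k^2I)$, up to negligible errors, where $\sigma_k$ is known. Start with $\sigma_0^2=t^2/n$ and $x^{(0)}=\sigma_0G$. Step $k$ has three parts.

1. Split $x^{(k)}$ into $x_1,x_2,a$. Give weight $1/(1+\kappa)$ to $x_1$ and equal weights to the other two.
2. Apply Proposition 3.1 with $A=\alpha I$ and $\rho=\alpha\rho_0$. Call the output $w$.
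3. Query $R=h(Y,U^\top a)$ with $\lfloor\eta n/L_1\rfloor$ observations. Call the output $u$. Its ideal mean is $F(a)$.

Set $x^{(k+1)}=a+(u+w)/\alpha$. Given $a$, its ideal law is Gaussian with mean $\theta_{k+1}$ and a known scalar covariance. This law does not depend on $a$, so it is also the unconditional law.

Let $\iota=1$ if $h$ is affine and $\iota=0$ otherwise. Given $U$, the variable $U^\top(a-\theta_k)$ is centred Gaussian with variance at most $CK\sigma_k^2$. Assumptions 2 and 4 then give

$$\|R\|_{\psi_2}^2\le C(1+K\sigma_k^2+\iota K\rho_0^{2k}).$$

After padding, we may thus take

$$\sigma_{k+1}^2=\rho_1\sigma_k^2+C(1+K\sigma_k^2+\iota K\rho_0^{2k})\,t^2/n.$$

By (3.1), the total coefficient of $\sigma_k^2$ is at most $(1+\rho_1)/2$. Hence $\sigma_{L_1}^2\le Ct^2/n$. When $\iota=0$, the same bound holds for every $k$.

We check the hypotheses of Proposition 3.1. If $h$ is affine, $H$ is constant and there is nothing more to verify. Otherwise,

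$$|a-\theta_k|\le C\sigma_k(\sqrt D+\sqrt t)\le1$$

outside a negligible event, so $a\in\mathcal O$. Moreover, $\sigma_k^2Kt^3\le CKt^5/n$ is small by (3.1).

Replacing $\theta_{L_1}$ by $\theta^*$ costs at most $\sqrt nR_0\rho_0^{L_1}$, which is negligible. After padding, we may proceed with

$$x\sim\mathcal N(\theta^*,\sigma_*^2I),\qquad\sigma_*^2=Ct^2/n.$$

This stage has used at most $\eta n+CKt^4$ observations.

• **Estimation of the two matrices.** Split $x$ with equal weights into $x_1,x_2,a$. Put $B=C\sqrt t$. With $n_1=\lfloor\eta n\rfloor$ fresh observations, form

$$\hat H=-\frac1{n_1}\sum_ih'(Y_i,U_i^\top a)\,U_iU_i^\top,\qquad\hat\Gamma=\frac1{n_1}\sum_i[h(Y_i,U_i^\top a)]_B^2\,U_iU_i^\top.$$

Let $\Gamma_a=\mathbb E(\hat\Gamma\mid a)$. By Lemma 3.1, outside a negligible event,

$$\|\hat H-H(a)\|\le C\sqrt{Kt/n},\qquad\|\hat\Gamma-\Gamma_a\|\le C\sqrt{Kt^3/n}. \tag{3.7}$$

Put $\Delta=U^\top(a-\theta^*)$ and $\Omega^2=\|\mathbb E(\Delta^2UU^\top\mid a)\|$. For $B'=C\sigma_*\sqrt{Kt}$,

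$$\Omega^2\le C_0B'^2+K\,\mathbb E(\Delta^21_{\{|\Delta|>B'\}}\mid a).$$

Given $U$, the variable $\Delta$ is centred Gaussian with variance at most $3K\sigma_*^2$. Markov's inequality therefore gives $\Omega^2\le CKt^3/n$ outside a negligible event.

Cauchy's estimate gives $|h''|\le2C_0$ for $|\mathrm{Im}\,x|\le1/2$. By the Cauchy–Schwarz inequality, $\|H(a)-H(\theta^*)\|\le C\Omega$. Write $h_*=h(Y,U^\top\theta^*)$. For every unit vector $v$, with $a$ fixed,

$$\big\|([h(Y,U^\top a)]_B-h_*)\,v^\top U\big\|_{L^2}\le C_0\Omega+\sqrt K\,\|(|h_*|-B)_+\|_{L^2}.$$

The right side is small and $\Gamma\preceq C_0I$, so $\|\Gamma_a-\Gamma\|$ is small as well. For $C_1$ large, we conclude that outside a negligible event

$$\|\hat H-H(\theta^*)\|\le\eta,\qquad\|\hat\Gamma-\Gamma\|\le\eta,\qquad\Gamma_a\preceq\Xi:=\hat\Gamma+\eta I. \tag{3.8}$$

• **The Newton step.** Apply Proposition 3.1 with

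$$A=\hat H,\qquad\kappa=1,\qquad\sigma^2=3\sigma_*^2,\qquad\rho^2=\eta/(6n\sigma_*^2).$$

Here $\rho$ is of order $1/t$. The bound on $A-H(a)$ follows from (3.7), and the condition $\sigma^2Kt^3\le c\rho^2$ follows from (3.1). Since $F(\theta^*)=0$, we obtain, from $CKt^5$ observations, a vector with ideal conditional law

$$w\sim\mathcal N\big(\hat H(\theta^*-a)-F(a),\ \eta n^{-1}I\big).$$

There remain $n_2\ge(1-3\eta)n$ observations. Apply Lemma 3.2 to $Z_i=U_i[h(Y_i,U_i^\top a)]_B$, with the matrix $\Xi$ and accuracy $\eta$. Its second moment hypothesis holds by (3.8), and $Z_i^\top\Xi^{-1}Z_i\le KB^2/\eta$. Its error is thus negligible. So is the clipping error, because $\|h(Y,U^\top a)\|_{\psi_2}\le C$. The output has ideal conditional law

$$u\sim\mathcal N\big(F(a),\ (1+\eta)\Xi/n_2\big),$$

independently of $w$. Define

$$\hat\theta=a+\hat H^{-1}(u+w),\qquad\hat\Sigma=\hat H^{-1}\Big(\frac{1+\eta}{n_2}\,\Xi+\frac\eta nI\Big)\hat H^{-1}.$$

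Given $(a,\hat H,\hat\Gamma)$, the ideal law of $\hat\theta$ is exactly $\mathcal N(\theta^*,\hat\Sigma)$. By (3.8), $\|n\hat\Sigma-\Sigma\|\le C'\eta$, where $C'$ depends only on $C_0$. We take $\eta\le\varepsilon/C'$.

The accumulated errors are at most $e^{-t}/2$. Replacing the ideal marginal law of $\hat\Sigma$ by its actual law costs at most as much again. Both assertions follow. □

**Proof of Theorem 3.2.** Choose $J_0\le J$ with $2^{Jd}$ of order $n/(\ln n)^8$ and $2^{J_0d}$ of order $n/(\ln n)^9$. Let $\Pi$ be the orthogonal projection onto $V_J$ in $\mathbb L^2(g)$.

• *Stability of $\Pi$.* We recall a known argument (Demko et al., 1984; Chen and Christensen, 2015). The matrix $H=(\int\phi_{J,k}\phi_{J,k'}g)_{k,k'}$ has spectrum in $[c_*,C_*]$, and its entries vanish when $|k-k'|>C$. The series

$$H^{-1}=C_*^{-1}\sum_{i\ge0}(I-H/C_*)^i$$

shows that the entries of $H^{-1}$ decay exponentially in $|k-k'|$. Hence $H^{-1}$ is bounded on every $\ell_q$. By (2.1), $\|\Pi u\|_q\le C\|u\|_q$ for $1\le q\le\infty$, uniformly in $J$ and $g$.

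• *Construction of $y$.* Apply Theorem 3.1 to least squares with $U=(\phi_{J,k}(X))_k$ and accuracy $\varepsilon/2$. The target is the coefficient vector of $\Pi f$, and the residual is $z+(f-\Pi f)(X)$. By stability and (3.2), Assumptions 1–4 hold with $K=C2^{Jd}$ and with $C_0,R_0$ depending only on $c_*,C_*$ and the basis. For large $n$, we may take $t=c(\ln n)^{8/7}$.

We have $\Gamma\preceq(1+\|f-\Pi f\|_\infty^2)H$. By (2.2) and stability, $\|f-\Pi f\|_\infty\to0$ uniformly on the ball. Thus $\Sigma\preceq(1+o(1))c_*^{-1}I$. Since $c_*\le1$, for large $n$ we have $\hat\Sigma\preceq\sigma_n^2I$ with probability at least $1-e^{-t}$.

On that event, pad $\hat\theta$ to covariance $\sigma_n^2I$; otherwise replace it by $0$. Pass to the wavelet basis and keep the coordinates belonging to $V_{J_0}$. Fill all finer levels with independent $\mathcal N(0,\sigma_n^2)$ variables. The resulting sequence $y$ is within $2e^{-t}$ of model (1.2) with signal $\tilde f=P_{J_0}\Pi f$.

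• *The signal.* Write $\tilde f=P_{J_0}f+P_{J_0}e$, where $e=\Pi(f-P_Jf)$. Stability and (2.2) give $\|e\|_\pi\le CR2^{-Js}$. By (2.1), the Besov norm of $P_{J_0}e$ is at most $CR2^{-(J-J_0)s}$, which tends to $0$. Similarly, $\|\tilde f-f\|_p\le CR2^{-J_0s_p}$. This proves the first assertion.

Clipping at $C_*$ does not increase the error at any point, and it bounds the loss by $(2C_*)^p$. The total variation bound and Minkowski's inequality then give (3.3). □

**Proof of Proposition 3.1.** We work on the event $\|A-H(a)\|\le\rho$. Put

$$Q(x)=h(Y,U^\top a+x)-h(Y,U^\top a)-h'(Y,U^\top a)\,x,\qquad\Delta=U^\top(\theta-a).$$

The required mean is

$$(A-H(a))(\theta-a)+\mathbb E\big(UQ(\Delta)\mid a\big). \tag{3.9}$$

We produce independent Gaussian observations of the two terms. The first uses $x_1$, the second uses $x_2$, and they use separate observations.

• **The linear term.** Put $\kappa'=\kappa/8$ and

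$$M=\frac{A-H(a)}{(1+\kappa')\rho}.$$

This matrix is unknown and symmetric, with $\|M\|\le q:=(1+\kappa')^{-1}<1$. Multiplying $x_1-a$ by $M$ would leave the unknown covariance $\sigma^2M^2$. We complete it to a known covariance by reusing one Gaussian vector along a recursion.

Let $L=\lceil Ct\rceil$ and $\tau^2=\kappa'\sigma^2/(2L)$. On the closed unit disc, the polynomial

$$P(x)=1+\kappa'-x^2-\frac{\kappa'}{2L}\sum_{k<L}x^{2k}$$

has real part at least $\kappa'/2$ and modulus at most $4$. It therefore has a holomorphic square root $\sum_kc_kx^k$, with real coefficients satisfying $|c_k|\le2$.

Draw a single vector $G$ and set $y_L=0$. Consider the ideal recursion

$$\begin{aligned}y_k&=\sigma c_kG+My_{k+1}+\tau G_k,\qquad k=L-1,\dots,1,\\y_0&=\sigma c_0G+M(y_1+x_1-a)+\tau G_0,\end{aligned}$$

with independent $G_k$. Unrolling it gives

$$y_0=M(x_1-a)+\sigma\sum_{k<L}c_kM^kG+\tau\sum_{k<L}M^kG_k.$$

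Given $(a,A)$, this vector is Gaussian with mean $M(\theta-a)$ and covariance

$$\sigma^2M^2+\sigma^2\Big(\sum_{k<L}c_kM^k\Big)^2+\tau^2\sum_{k<L}M^{2k}.$$

By the spectral theorem and the choice of $P$, this matrix differs from $(1+\kappa')\sigma^2I$ by at most $Cq^L\sigma^2$ in norm. The corresponding total variation error is negligible.

It remains to simulate each term of the form $My+\tau G_k$. Query

$$R=h'(Y,U^\top a)\,U^\top y,$$

which gives the mean $-H(a)y$. Then add $Ay$ and divide by $(1+\kappa')\rho$.

In the ideal recursion, each $y_k$ with $k\ge1$ is centred Gaussian given $(a,A)$. Its covariance is at most $C\sigma^2I$, because $|c_k|\le2$ and $q<1$. The vector $x_1-a$ is unconditionally centred Gaussian, with covariance at most $C\sigma^2I$. Hence $\|R\|_{\psi_2}\le C\sigma\sqrt K$ in every query.

With $m$ observations, the variance after division is at most $C\sigma^2Kt/(m\rho^2)$. This is at most $\tau^2$ for $m=\lceil CKt^2/\rho^2\rceil$, and we pad it to $\tau^2$. The $L$ queries use $CKt^3/\rho^2$ observations.

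The vector $(1+\kappa')\rho\,y_0$ is thus a Gaussian observation of the first term of (3.9). Its variance per coordinate is

$$(1+\kappa')^3\rho^2\sigma^2\le(1+\kappa/2)\rho^2\sigma^2.$$

If $h$ is affine, then $Q=0$ and padding completes the proof.

• **The nonlinear term.** Take $m=\lceil CKt\rceil$ fresh observations, and let $\mathbb U$ be the matrix with rows $U_i^\top$. By Lemma 3.1, $\|\mathbb U\|^2\le2C_0m$ outside a negligible event. Put $\omega^2=2C_0m\bar\sigma^2$ and form

$$\xi=\mathbb U(x_2-a)+(\omega^2I_m-\bar\sigma^2\mathbb U\mathbb U^\top)^{1/2}G.$$

Given $(a,A)$ and these observations, $\xi$ has law $\mathcal N(\mathbb U(\theta-a),\omega^2I_m)$. The vector $x_2$ is not used again. Up to a negligible error, we therefore have i.i.d. triples

$$(U_i,Y_i,\xi_i),\qquad\xi_i=\Delta_i+\omega G_i,$$

given $(a,A)$, where the $G_i$ are independent of the data.

We remove the effect of this noise by adding imaginary noise, following Stefanski (1989). Draw independent $G_i'$ and set

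$$R_i=\mathrm{Re}\,Q_i(\xi_i+\mathrm i\,\omega G_i')\ \text{ if }|\omega G_i'|\le\tfrac12,\qquad R_i=0\ \text{ otherwise}.$$

Here $Q_i$ is the function $Q$ at the $i$-th observation. Since $|h''|\le2C_0$ on the strip $|\mathrm{Im}\,x|\le1/2$, we have $|Q_i(x)|\le C_0|x|^2$ there.

The variable $W=\omega(G_i+\mathrm iG_i')$ is rotation invariant, and $\mathbb P(|W|>1/2)=e^{-1/(8\omega^2)}$. The mean value property gives

$$\mathbb E\big(Q_i(\Delta_i+W)1_{\{|W|\le1/2\}}\mid U_i,Y_i,a\big)=Q_i(\Delta_i)\,\mathbb P(|W|\le1/2).$$

Bounding the complementary event by the Cauchy–Schwarz inequality, we get

$$\big|\mathbb E(R_i\mid U_i,Y_i,a)-Q_i(\Delta_i)\big|\le C(1+\Delta_i^2)\,e^{-1/(16\omega^2)}. \tag{3.10}$$

Also $|R_i|\le C(\Delta_i^2+|W|^2)$ and $\|\Delta_i\|_{\psi_2}^2\le CK\bar\sigma^2\le C\omega^2$. Hence $\||R_i|^{1/2}\|_{\psi_2}^2\le C\omega^2$. A query on the pairs $(U_i,R_i)$ therefore has variance

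$$C\omega^4t^2/m\le C\sigma^4Kt^3\le\tfrac\kappa2\rho^2\sigma^2,$$

provided the constant $c$ in the hypothesis is small enough. Pad this variance to $\kappa\rho^2\sigma^2/2$.

The same hypothesis gives $\omega^2\le Cc/t^2$, and we have $\rho\sigma\ge n^{-3/2}$. By (3.10), replacing the mean of this query by $\mathbb E(UQ(\Delta)\mid a)$ therefore costs a negligible error.

Adding the two independent outputs and padding to $(1+\kappa)\rho^2\sigma^2I$ proves the proposition. □
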